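\documentclass[a4paper,12pt,reqno]{amsproc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sig}{\operatorname{S}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\mrd}{\,\mathrm{d}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}

\title{Truncation levels for signature features of integrated persistence landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The signature of the integrated persistence landscape is a feature map for barcodes whose learning guarantees use infinitely many tensor levels. We determine, up to constant factors, how many levels are needed. If a barcode has $n$ bars and every superlevel set of its Betti curve has at most $r\le n$ components, then its first $O(r+\log n)$ levels determine all the others. In the worst case this order cannot be improved. When time is added as a coordinate, the upper bound and the logarithmic lower bound persist, while the exact dependence on $r$ remains open. For the time-augmented map on all finite barcodes in $[0,1]$, we show that $M$ levels determine the landscape with a worst-case uniform error of exact order $1/M$.
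\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes the shape of a data set by a \emph{barcode}, a multiset of intervals recording the scales at which topological features exist. To learn from barcodes one usually maps them into a vector space. Chevyrev, Nanda and Oberhauser~\cite{CNO} proposed to turn a barcode into a path and then take the \emph{signature} of that path, which is the sequence of its iterated integrals. Their stable choice of path is the integral of Bubenik's persistence landscape~\cite{Bub15}. They proved that the resulting feature map is universal and characteristic on compact sets, once barcodes with equal signatures are identified.

These guarantees concern the whole signature, whereas a computation stops at some level $M$. If two barcodes agree up to that level, no classifier built on the truncated features can separate them. We ask when this happens and how far apart the two barcodes can be.

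\subsection*{Truncated signature features}
Write $\Phi^0$ for the integrated landscape feature map and $\Phi^1$ for its time-augmented version. Two numbers govern the answer. One is the number $n$ of bars. The other is the \emph{oscillation} $r\le n$, the largest number of components of a superlevel set of the Betti curve, with bars counted as open intervals. For instance, $r=1$ when all the bars overlap at some scale. We prove the following.

\begin{description}
\item[sufficiency] For both maps, the first $180r+4\log_2(n+1)$ levels of a barcode determine its whole feature vector. The competing barcode may have any finite number of bars and any oscillation (Theorem~\ref{thm:upper}).

\item[necessity] In the worst case both maps need $\frac13\log_2 n$ levels, even when $r=1$, and $\Phi^0$ also needs $\lfloor r/2\rfloor$ levels. The threshold is therefore $\Theta(r+\log n)$ for $\Phi^0$. For $\Phi^1$ it is $\Theta(\log n)$ whenever $r=O(\log n)$ (Theorem~\ref{thm:sharp}).

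\item[resolution] Among all finite barcodes in $[0,1]$, the first $M$ levels of $\Phi^1$ determine the landscape with a worst-case uniform error between $\frac1{4M}$ and $\frac{\pi}{2(M+1)}$. Without truncation, landscapes at distance at least $\epsilon$ can have features as close as $\exp(-\Theta(\epsilon^{-1}\log\epsilon^{-1}))$, and no closer (Theorem~\ref{thm:res}).
\end{description}

\subsection*{Complexity}
Counting parameters does not predict these thresholds. A barcode with $n$ overlapping bars has $2n$ parameters, and the second level of its signature already has $n^2$ entries. Nevertheless, the first truncation of $\Phi^1$ that separates all such barcodes has $n^{\Theta(\log n)}$ entries.

Counting pieces does not predict them either, since the path can consist of order $n^2$ polynomial arcs. Logarithmically many levels suffice because of a concavity property of landscapes. Between consecutive bar endpoints, the lowest layer that is not affine has just one corner. This corner lets us discard half of the remaining arcs at a bounded cost in level.

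\subsection*{Related work}
Galgano, Harrington and Tolosa~\cite{GHT} discuss the failure of injectivity for landscape signatures and propose a discrete alternative. We know of no earlier bounds on the truncation level of the integrated landscape map.

Recovery of paths from finitely many levels is studied algebraically in~\cite{AFS,PSS}. For unit-speed paths of given length with a Lipschitz bound on the tangent, Schell~\cite{Schell} shows that $M$ levels give an error of optimal order $M^{-2}$. His lower bound, like ours, uses pairs of paths with equal truncated signatures. Examples for general paths do not settle the question for barcodes, because a positive layer of a landscape has slope $\pm1$ and can turn upward only where it meets the layer below.

We borrow several ideas. The doubling in Section~\ref{sec:doubling} adapts the Prouhet--Thue--Morse recursion, which is familiar from identities in nilpotent semigroups~\cite{NT} and from the reconstruction of words~\cite{MMSSS}. The new difficulty is that overlapping bars cannot be concatenated. Lemma~\ref{lem:uhrig} is a known identity from quantum control, due to Uhrig~\cite{Uhrig} and Yang and Liu~\cite{YL}. Locating a measure by testing it against squares is a standard device in moment problems, and Lemma~\ref{lem:open} is a standard accessibility argument.

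\section{Background}

\subsection{Barcodes and landscapes}
A \emph{barcode} $B$ is a finite multiset of bars $[b,d)$ with $0\le b<d\le1$. The \emph{tent} of a bar is the function $\max(0,\min(t-b,d-t))$. The $k$-th \emph{layer} $\lambda_k(t)$ of the landscape is the $k$-th largest tent value at $t$, and is zero when $k$ exceeds the number of bars. Each layer is piecewise affine and vanishes at $0$ and $1$. Where it is positive, its slopes are $\pm1$.

Primes will mark objects attached to a second barcode $B'$. The landscape determines the barcode, and
\[
\|\lambda-\lambda'\|_\infty=\sup_{k,t}|\lambda_k(t)-\lambda'_k(t)|
\]
is at most the bottleneck distance~\cite{Bub15,Bub20}.

\begin{Def}
The \textbf{oscillation} $\osc(B)$ is the maximum over $k\ge1$ of the number of connected components of $\{\lambda_k>0\}$.
\end{Def}

The set $\{\lambda_k>0\}$ consists of the points interior to at least $k$ bars. Each of its components starts at a birth, so $\osc(B)$ is at most the number of bars.

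\subsection{Signatures}
Let $x$ be a continuous path of bounded variation on $[0,1]$. Its signature $\Sig(x)$ is the series in noncommuting variables $e_k$ whose coefficient at the word $w=k_1\cdots k_m$ is
\[
\Sig^w(x)=\int_{0<t_1<\dots<t_m<1}\mrd x_{k_1}(t_1)\cdots\mrd x_{k_m}(t_m).
\]
The words of length $m$ form \emph{level} $m$. We use the following standard facts~\cite{LCL}. The signature is invariant under translation and monotone reparametrization, and it commutes with linear maps. It turns concatenation into multiplication (Chen's identity), and a segment with increment $v$ has signature $\exp(v)$. Finally, $\Sig^v\Sig^w$ is the sum of the coefficients at all shuffles of $v$ and $w$.

Given a barcode, put $x_0(t)=t$ and $x_k(t)=\int_0^t\lambda_k$ for $k\ge1$. The two feature maps are
\[
\Phi^0(B)=\Sig(x_1,x_2,\dots),\qquad \Phi^1(B)=\Sig(x_0,x_1,x_2,\dots).
\]
In the notation of~\cite{CNO}, $\Phi^\tau$ is $\Phi_{\mathrm{iL}}$ with time-augmentation parameter $\tau$. We write $\Phi^\tau_M$ for its truncation to levels at most $M$. Any two barcodes involve only finitely many coordinates, so we always work in a finite-dimensional space.

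Our examples are easier to describe through the path $y=(t,\lambda_1,\lambda_2,\dots)$, whose coordinates are also indexed from $0$.

\begin{Lem}\label{lem:transfer}
Each coefficient of $\Phi^1(B)$ at level $m$ is a linear combination, not depending on $B$, of coefficients $\Sig^v(y)$ for which $v$ has exactly $m$ zeros and at most $m$ other letters.
\end{Lem}

\begin{proof}
We use induction on $m$, simultaneously for the signatures over all intervals $[0,t]$. Appending the letter $0$ means integrating against $\mrd t$, which appends a zero to each $v$. Appending a letter $k\ge1$ means first multiplying by $\lambda_k(t)=\Sig^k(y|_{[0,t]})$ and then integrating against $\mrd t$. By the shuffle identity, this inserts one $k$ and appends one zero.
\end{proof}

\subsection{The identification level}

\begin{Def}
Let $M^\tau(B)$ be the least $M$ such that every barcode $B'$ with $\Phi^\tau_M(B')=\Phi^\tau_M(B)$ satisfies $\Phi^\tau(B')=\Phi^\tau(B)$. For $1\le r\le n$, the \textbf{identification level} $M^\tau(n,r)$ is the supremum of $M^\tau(B)$ over all barcodes with at most $n$ bars and $\osc(B)\le r$.
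\end{Def}

We compare with the full feature vector because $\Phi^0$ is not injective. For example, it does not see translations of the barcode.

\section{From tensors to barcodes}\label{sec:upper}

In this section we fix $\tau\in\{0,1\}$ and a barcode $B$ with at most $n$ bars and $\osc(B)\le r$, where $1\le r\le n$. We let $x$ denote the path with $\Sig(x)=\Phi^\tau(B)$.

\subsection{Cells and corners}
A \emph{cell} is a maximal open subinterval of $(0,1)$ on which every layer is affine. A layer can have a corner only at a birth, a death, or the average of a birth and a death. Hence there are at most $(n+1)^2$ cells.

On a cell, each layer is either positive or identically zero. The number of positive layers is the \emph{depth} of the cell. If $\tau=0$ we ignore cells of depth zero, since $x$ is constant on them. On every cell under consideration, $x$ is then a nonconstant polynomial map of degree at most two.

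\begin{Lem}\label{lem:corner}
Let $J$ be an open interval on which $\lambda_j>0=\lambda_{j+1}$, and let $1\le i\le j$. If $\lambda_{i+1},\dots,\lambda_j$ are affine on $J$, then $\lambda_i$ has at most one corner in $J$.
\end{Lem}

\begin{proof}
Exactly $j$ tents are positive at each point of $J$. Positivity is an open condition, so these are the same $j$ tents throughout $J$, and each is concave there. The function $\lambda_i+\dots+\lambda_j$ is the minimum of all sums of $j-i+1$ of these tents, so it is concave. Thus $\lambda_i$ is concave on $J$. Its slopes are $\pm1$, which allows at most one corner.
\end{proof}

By a \emph{quadratic curve} we mean a line or a parabola in a real vector space. The image of a nonconstant polynomial map of degree at most two lies on a unique such curve. We need two elementary properties.

\begin{itemize}
\item[(a)] A quadratic curve is the common zero set of finitely many polynomials of degree at most two. So for distinct quadratic curves $C$ and $\widetilde C$, one such polynomial vanishes on $\widetilde C$ and has only finitely many zeros on $C$.
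\item[(b)] For each quadratic curve $C$ there is an affine function $\xi$ that maps $C$ bijectively onto $\RR$. If $C$ is a parabola, we can arrange that $\xi^2=\zeta$ on $C$ for a second affine function $\zeta$.
\end{itemize}

\subsection{Isolating one curve}
A polynomial $p$ \emph{kills} a cell if $p\circ x$ vanishes identically on it. Since $p\circ x$ is a polynomial on each cell, a product kills a cell if and only if one of its factors does.

\begin{Lem}\label{lem:isolate}
Let $\calI$ be a nonempty set of cells. There is a polynomial $p$ with
\[
\deg p\le81r+2\log_2(n+1)
\]
such that the number of cells of $\calI$ not killed by $p$ is between $1$ and $8r$, and $x$ maps all of these cells into one quadratic curve.
\end{Lem}

\begin{proof}
We build $p$ factor by factor. A \emph{survivor} is a cell of $\calI$ that has not yet been killed. We keep a family of disjoint open intervals, called \emph{windows}, such that each survivor lies in a window. Windows containing no survivor are always discarded.

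\smallskip
\emph{Step 1: fixing the depth.}
Let $j$ be the largest depth of a cell in $\calI$. If $j=0$, there are at most $r+1$ survivors and we go to Step~4.

Otherwise, the set $\{\lambda_j=0\}$ has at most $r+1$ components, and $x_j$ is constant on each. On cells of depth $j$, the coordinate $x_j$ is strictly increasing. So a polynomial in $x_j$ of degree at most $r+1$ kills exactly those cells of $\calI$ whose depth is less than $j$.

The survivors lie in $\{\lambda_j>0\}\setminus\{\lambda_{j+1}>0\}$, which is a union of at most $2r$ intervals. Take their interiors and cut them at the corners of $\lambda_j$. By Lemma~\ref{lem:corner} this gives at most $4r$ windows. On each, $\lambda_j$ is positive and affine, and $\lambda_{j+1}=0$.

\smallskip
\emph{Step 2: recovering a time parameter.}
Let $i$ be the largest index below $j$ such that $\lambda_i\not\equiv\lambda_j$ on some survivor. Put $i=0$ if there is no such index.

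On a window, $\lambda_j$ has constant slope $\pm1$ and $\lambda_{i+1}$ is $1$-Lipschitz. Hence $\lambda_{i+1}-\lambda_j$ is monotone there, and its zero set is an interval. Shrink each window to the interior of this interval. No survivor is lost, and now $\lambda_{i+1}=\dots=\lambda_j$ on every window. If $i=0$, each window is a cell and we go to Step~4.

If $i\ge1$, cut the windows at the corners of $\lambda_i$. By Lemma~\ref{lem:corner} we obtain at most $8r$ windows. The pair $(x_i,x_j)$ maps each of them into a planar quadratic curve. On at least one window the affine functions $\lambda_i$ and $\lambda_j$ are distinct. Being positive with slopes $\pm1$, they are then not proportional, so the corresponding curve is a parabola $\Pi$. By (a), a factor of degree at most $2(8r-1)$ kills exactly the survivors that are not mapped into $\Pi$.

Let $\xi$ and $\zeta$ be the affine functions of $(x_i,x_j)$ given by (b) for $\Pi$. On each remaining window, $\xi$ is a nonconstant polynomial in $t$ whose square $\zeta$ has degree at most two. Thus $\xi$ is a nonconstant affine function of $t$ on each window.

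\smallskip
\emph{Step 3: climbing the layers.}
We treat $l=i-1,i-2,\dots,1$ in turn. At the start of a round there are $s\le8r$ windows, and $\lambda_{l+1},\dots,\lambda_j$ are affine on each. By Lemma~\ref{lem:corner}, cutting at the corners of $\lambda_l$ divides each window into at most two pieces. Discard the pieces that contain no survivor.

On each remaining piece, $x_l=Q(\xi)$ for a unique polynomial $Q(\xi)=\alpha_0+\alpha_1\xi+\alpha_2\xi^2$. Sort the pieces into classes according to $Q$, and let $c$ be the number of classes. Two pieces of one window belong to different classes, since $\lambda_l$ has a corner between them. So each class has at most $s$ pieces.

The affine function
\[
x_l-\alpha_0-\alpha_1\xi-\alpha_2\zeta
\]
kills the survivors in the class of $Q$ and no others. With a factor of degree $c-1$ we can therefore keep any one class and kill the rest. The pieces of the chosen class become the new windows, and their number is $\tilde s\le s$. If $c=1$ there is no cost. Otherwise we choose as follows.

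\begin{itemize}
\item If $c=2$, keep a class containing at most half of the survivors. This costs one degree and can happen at most $\log_2\big((n+1)^2\big)$ times.
\item If $c\ge3$, keep a class with the fewest pieces. Then $\tilde s\le2s/3$, so the cost is $c-1<2s\le6(s-\tilde s)$. The number of windows never increases, so these rounds cost at most $48r$ in total.
\end{itemize}

After the last round, every layer is affine on every window. Each window is therefore a single cell.

\smallskip
\emph{Step 4: choosing the curve.}
At most $8r$ survivors remain. Pick one, and let $C$ be the quadratic curve containing its image under $x$. By (a), a factor of degree at most $2(8r-1)$ kills exactly the survivors that are not mapped into $C$.

\smallskip
The total degree is at most $(r+1)+4(8r-1)+48r+2\log_2(n+1)$, which is within the stated bound.
\end{proof}

\subsection{Identification}
Put $u=x_0$ if $\tau=1$ and $u=x_1$ if $\tau=0$. Every coordinate of $x$ is nondecreasing and grows no faster than $u$. Hence $x=\gamma\circ u$ for a unique Lipschitz curve $\gamma$ on $[0,u(1)]$. The first coordinate of $\gamma(v)$ is $v$.

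\begin{Thm}\label{thm:upper}
Let $\tau\in\{0,1\}$ and $1\le r\le n$. Let $B$ have at most $n$ bars and $\osc(B)\le r$, and put
\[
M=\lfloor180r+4\log_2(n+1)\rfloor.
\]
If $B'$ is any barcode with $\Phi^\tau_M(B')=\Phi^\tau_M(B)$, then $\gamma'=\gamma$. Consequently $\Phi^\tau(B')=\Phi^\tau(B)$, and if $\tau=1$ then $B'=B$.
\end{Thm}

\begin{proof}
The first level shows that $\gamma$ and $\gamma'$ have the same domain $[0,A]$. For a polynomial $q$, the integral $\int q(x)\mrd u$ is a linear function of the levels up to $\deg q+1$. This follows from $x(0)=0$ and the shuffle identity. Therefore
\begin{equation}\label{eq:moments}
\int_0^Aq(\gamma(v))\mrd v=\int_0^Aq(\gamma'(v))\mrd v\qquad\text{whenever }\deg q<M.
\end{equation}

Suppose that the open set $X=\{v\in(0,A):\gamma(v)\ne\gamma'(v)\}$ is nonempty. The two integrands agree outside $X$, so~\eqref{eq:moments} also holds with both integrals taken over $X$.

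As $I$ ranges over the cells of $B$, the sets $u(I)$ are disjoint open intervals covering all but finitely many points of $[0,A]$. Let $\calI$ consist of the cells for which $u(I)$ meets $X$. Lemma~\ref{lem:isolate} gives a polynomial $p$, a quadratic curve $C$, and surviving cells $I_1,\dots,I_s$ with $1\le s\le8r$. Define positive measures $\sigma$ and $\sigma'$ by
\[
\int q\mrd\sigma=\int_X(p^2q)(\gamma(v))\mrd v,\qquad
\int q\mrd\sigma'=\int_X(p^2q)(\gamma'(v))\mrd v.
\]
Since $2\deg p+16r<M$, these measures have the same moments up to degree $16r$.

The measure $\sigma$ is carried by the arcs $x(I_1),\dots,x(I_s)$ of $C$. It is nonzero, because $p\circ\gamma$ has only finitely many zeros in the nonempty open set $u(I_1)\cap X$. By (a), $C$ is the zero set of a sum of squares of degree at most four. Testing against this polynomial shows that $\sigma'$ is also carried by $C$.

However, $\sigma'$ gives no mass to the image of $\gamma$. Indeed, if $\gamma'(v)=\gamma(\tilde v)$, then the first coordinate gives $v=\tilde v$, and so $v\notin X$.

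Take $\xi$ as in (b) for the curve $C$. It maps the arcs $x(I_h)$ onto disjoint open intervals $(\alpha_h,\beta_h)$. The polynomial
\[
q=-\prod_{h=1}^s(\xi-\alpha_h)(\xi-\beta_h)
\]
has degree at most $16r$. It is positive on the arcs and nonpositive on the rest of $C$. Hence $\int q\mrd\sigma>0\ge\int q\mrd\sigma'$, a contradiction.

Thus $\gamma=\gamma'$, and the signatures agree by reparametrization invariance. If $\tau=1$ then $x=x'$, so the landscapes and the barcodes agree.
\end{proof}

In particular, barcodes whose paths have different images have different full feature vectors. We use this below.

\section{From words to barcodes}\label{sec:lower}

We now construct pairs of barcodes that share their first levels. We may build them on any bounded interval. Rescaling that interval to $[0,1]$ multiplies each signature coefficient by a constant that does not depend on the barcode.

\subsection{Overlapping bars}\label{sec:doubling}

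\begin{Lem}\label{lem:doubling}
For every $m\ge1$ there are barcodes $B$ and $B'$, each with $2^m$ bars, such that:
\begin{enumerate}
\item all the bars have a common interior point;
\item $B$ and $B'$ have the same births and the same deaths;
\item $\Phi^1_M(B)=\Phi^1_M(B')$ whenever $3M\le m+1$;
\item $\Phi^0(B)\ne\Phi^0(B')$.
\end{enumerate}
\end{Lem}

\begin{proof}
To any pair $(b,d)\in\RR^2$ attach the \emph{roof} $t\mapsto\min(t-b,d-t)$. Define multisets of pairs by
\[
E_1=\{(0,0),(1,1)\},\qquad E_1'=\{(0,1),(1,0)\},
\]
and, with $W_m=3^{m-1}$,
\[
E_{m+1}=E_m\sqcup(E_m'+2W_m),\qquad E_{m+1}'=E_m'\sqcup(E_m+2W_m).
\]
The shifts act on both entries of a pair. By induction, $E_m$ and $E'_m$ each consist of $2^m$ points of $[0,W_m]^2$. They have the same multiset of first entries and the same multiset of second entries. Their roofs equal $t-b$ for $t\le0$ and $d-t$ for $t\ge W_m$.

Let $\mu_1\ge\dots\ge\mu_{2^m}$ be the roofs of $E_m$ sorted pointwise. Let $a_m$ be the signature of $(t,\mu_1,\dots,\mu_{2^m})$ over $[0,W_m]$, and define $a_m'$ in the same way from $E_m'$.

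Give the letter $0$ weight one and every other letter weight two. Let $\calF^k$ be the ideal of series supported on words of weight at least $k$, so that $\calF^k\calF^l\subset\calF^{k+l}$. We claim that
\begin{equation}\label{eq:weight}
a_m-a_m'\in\calF^{m+2}.
\end{equation}
For $m=1$ the two paths have the same endpoints. Their signatures therefore agree on single letters and on the word $00$, as required.

For the inductive step write $W=W_m$, and divide $[0,3W]$ into thirds.
\begin{itemize}
\item On $[0,W]$ the shifted roofs have slope $1$ and are at most $t-2W$. The unshifted roofs are at least $\min(t-W,-t)\ge t-2W$, so they occupy the top $2^m$ layers.
\item On $[W,2W]$ the unshifted roofs fall and the shifted roofs rise. The sorted path is then the same for $E_{m+1}$ and $E'_{m+1}$. Call its signature $g$.
\item On $[2W,3W]$ the unshifted roofs have slope $-1$ and are at most $W-t$. The shifted roofs are at least $\min(t-3W,2W-t)\ge W-t$, so they occupy the top $2^m$ layers.
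\end{itemize}
Let $\psi_\pm$ be the algebra homomorphisms that fix $e_1,\dots,e_{2^m}$ and send
\[
e_0\longmapsto e_0\pm(e_{2^m+1}+\dots+e_{2^{m+1}}).
\]
Chen's identity gives
\[
a_{m+1}=\psi_+(a_m)\,g\,\psi_-(a_m'),\qquad a'_{m+1}=\psi_+(a'_m)\,g\,\psi_-(a_m).
\]
With $D=a_m-a_m'$, it follows that
\[
a_{m+1}-a_{m+1}'=\psi_+(D)\,g\,\psi_-(a_m')-\psi_+(a_m')\,g\,\psi_-(D).
\]
Replacing a zero by another letter raises the weight. Since $D\in\calF^{m+2}$, this gives $\psi_\pm(D)\equiv D$ modulo $\calF^{m+3}$. All the other factors lie in $1+\calF^1$. The right-hand side is thus congruent to $D-D=0$ modulo $\calF^{m+3}$, which proves~\eqref{eq:weight}.

Now put $W=W_m$ and
\[
B=\{[b-2W,d+2W):(b,d)\in E_m\},
\]
and define $B'$ in the same way from $E'_m$. Properties (1) and (2) are immediate. On $[0,W]$ we have $\lambda_k=\mu_k+2W$ and $\lambda_k'=\mu_k'+2W$ for $k\le2^m$. Outside $[0,W]$ the two landscapes coincide, by (2). Chen's identity and~\eqref{eq:weight} give $\Sig(y)-\Sig(y')\in\calF^{m+2}$. By Lemma~\ref{lem:transfer}, $\Phi^1_M$ involves only words of weight at most $3M$. This proves (3).

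For (4), recall that the landscapes agree for $t\le0$. On $[0,\frac12]$ the two highest roofs are $(-t,\,t-1)$ for $E_m$ and $(t,\,t-1)$ for $E_m'$. Hence $x_2(\frac12)=x_2'(\frac12)$ and $x_1(\frac12)\ne x'_1(\frac12)$. The function $x_2'$ is nondecreasing, and it is strictly increasing near $\frac12$. So $(x_1',x_2')$ never visits the point $(x_1(\frac12),x_2(\frac12))$. The two paths have different images, and Theorem~\ref{thm:upper} gives (4).
\end{proof}

By (2), these barcodes also have the same Betti curve. Adjoining the Betti and Euler features of~\cite{CNO}, at any level, does not help to separate them.

\subsection{Oscillating barcodes}
The next identity is due to Uhrig~\cite{Uhrig} and Yang and Liu~\cite{YL}. We include a short proof for completeness.

\begin{Lem}\label{lem:uhrig}
Let $N\ge1$ and $s_j=\sin\frac{(2j-1)\pi}{2N}$. Let $(v_j)$ be a sequence of vectors with $v_{j+2}=v_j$. Then the ordered products
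\[
\prod_{j=1}^N\exp(s_jv_j)\qquad\text{and}\qquad\prod_{j=1}^N\exp(s_jv_{j+1})
\]
agree at all levels below $N$.
\end{Lem}

\begin{proof}
Put $R(\theta)=\prod_{j=1}^{2N}\exp\big(\sin(\theta+j\pi/N)\,v_j\big)$. At $\theta=0$ the factors $N$ and $2N$ are trivial, and the factors $j$ and $2N-j$ are mutually inverse. So $R(0)=1$. Moreover, $R(\theta+2\pi/N)$ is a cyclic rearrangement of $R(\theta)$ and hence is conjugate to it.

Suppose that $m$ is the lowest level at which $R-1$ is not identically zero. Conjugation does not change that level. Its coefficients are therefore trigonometric polynomials of degree at most $m$ that have period $2\pi/N$ and vanish at $0$. One of them is nonzero, which forces $m\ge N$.

Finally, $R(-\frac{\pi}{2N})$ is the first product in the statement times the inverse of the second.
\end{proof}

\subsection{The threshold}

\begin{Thm}\label{thm:sharp}
For all $1\le r\le n$,
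\begin{align*}
\max\big\{\lfloor r/2\rfloor,\tfrac13\log_2n\big\}&\le M^0(n,r)\le180r+4\log_2(n+1),\\
\tfrac13\log_2n&\le M^1(n,r)\le180r+4\log_2(n+1).
\end{align*}
The lower bounds remain true if the competing barcode is also required to have at most $n$ bars and oscillation at most $r$.
\end{Thm}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}.

For the logarithmic lower bounds we may assume $n\ge2$. Apply Lemma~\ref{lem:doubling} with $m=\lfloor\log_2n\rfloor$. Both barcodes have oscillation one. Every coefficient of $\Phi^0$ is a coefficient of $\Phi^1$, so for either value of $\tau$,
\[
M^\tau(n,r)\ge\Big\lfloor\frac{m+1}3\Big\rfloor+1>\frac13\log_2n.
\]

For the remaining bound we may assume that $N=\lfloor r/2\rfloor\ge1$. Partition $[0,1)$ into consecutive intervals of lengths $\kappa\sqrt{s_1},\dots,\kappa\sqrt{s_N}$, where $\kappa$ is a normalizing constant. Let $B$ contain the odd-numbered intervals once and the even-numbered intervals twice. Let $B'$ have the opposite multiplicities. Both barcodes have at most $2N\le n$ bars and oscillation $N$.

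The $j$-th tent has area $\kappa^2s_j/4$. Hence $\Phi^0(B)$ and $\Phi^0(B')$ are the two products of Lemma~\ref{lem:uhrig} with
\[
v_1=\tfrac{\kappa^2}4e_1,\qquad v_2=\tfrac{\kappa^2}4(e_1+e_2).
\]
They agree below level $N$. They are not equal, because the two monotone paths leave the origin in different directions. So $M^0(n,r)\ge N$.
\end{proof}

\begin{Rem}\label{rem:deck}
We do not determine how $M^1(n,r)$ depends on $r$, but the dependence is more than polylogarithmic. Dud\'ik and Schulman~\cite{DS} show the following for some $c>0$ and all large $r$. There are two distinct binary words, of equal length at most $r$, in which every word of length at most $K=\lfloor\exp(c\sqrt{\log r})\rfloor$ occurs equally often as a subsequence.

Divide $[0,1)$ into equal slots, one for each letter, and fill a slot with a bar when its letter is $1$. Over a slot, the signature of $y$ is $1+X_0$ or $1+X_1$ according to the letter, where $X_0$ and $X_1$ have no constant term. Expanding the products shows that $\Sig(y)$ and $\Sig(y')$ agree up to level $K$. By Lemma~\ref{lem:transfer}, $M^1(n,r)>K/2$.
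\end{Rem}

\section{Resolution in statistical learning}\label{sec:res}

We now drop the bound on the number of bars and ask how far apart two barcodes with the same truncated features can be. Put
\begin{align*}
\rho(M)&=\sup\big\{\|\lambda-\lambda'\|_\infty:\Phi^1_M(B)=\Phi^1_M(B')\big\},\\
\omega(\epsilon)&=\inf\big\{\|\Phi^1(B)-\Phi^1(B')\|:\|\lambda-\lambda'\|_\infty\ge\epsilon\big\}.
\end{align*}
The norm on features is the $\ell^2$ norm of the coefficients. It is the norm induced by the signature kernel of~\cite{CNO} when no nonlinearity is applied.

\subsection{A band-limited barcode}
Fix an integer $L\ge1$, and work in the tensor algebra on $e_0,e_1$ truncated above level $L$. Over a single bar of length $\ell$, the path $(t,\lambda_1)$ has signature
\[
g(\ell)=\exp\big(\tfrac\ell2(e_0+e_1)\big)\exp\big(\tfrac\ell2(e_0-e_1)\big).
\]
Bars laid end to end correspond to products of these elements. We sample their lengths from the entire function
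\[
f(z)=\Big(\frac{\sin(\pi z/L)}{\pi z/L}\Big)^2.
\]

\begin{Lem}\label{lem:band}
The ordered product $P(\theta)=\prod_{j\in\ZZ}g(f(j+\theta))$ converges in the truncated algebra and does not depend on $\theta$. Moreover, $\sum_{j}f(j+\theta)=L$.
\end{Lem}

\begin{proof}
Allow complex coefficients and use their $\ell^1$ norm, which is submultiplicative. Level $m$ of a finite product $\prod_jg(\ell_j)$ has norm at most $(2\sum_j|\ell_j|)^m/m!$. The series $\sum_j|f(j+\theta)|$ converges locally uniformly for $\theta\in\mathbb C$, and so does the product. Thus $P$ is entire and has period $1$.

For $|\operatorname{Im}\theta|=h\ge1$ we have
\[
\sum_j|f(j+\theta)|\le\frac{L^2}{\pi^2}\,e^{2\pi h/L}\sum_j|j+\theta|^{-2}=O\big(e^{2\pi h/L}/h\big).
\]
Each level $m$ with $1\le m\le L$ is therefore $O(e^{2\pi h}/h)$, uniformly in $\operatorname{Re}\theta$.

Fix $k\ne0$. In the Fourier coefficient $\int_0^1P(\theta)e^{-2\pi ik\theta}\mrd\theta$, move the contour to $\operatorname{Im}\theta=-h\operatorname{sign}(k)$. At each positive level the result is $O(e^{2\pi(1-|k|)h}/h)$, which tends to zero as $h\to\infty$. Hence $P$ is constant.

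The coefficient of $e_0$ in $P(\theta)$ is $\sum_jf(j+\theta)$. Being constant, it equals its mean $\int_\RR f=L$.
\end{proof}

This gives a family of infinite barcodes with the same truncated signature. The next lemma lets us cut off their tails and repair the error exactly.

\begin{Lem}\label{lem:open}
There is a subgroup $Z$ of the units of the real truncated algebra, containing every $g(\ell)$ with $\ell\in\RR$, that has the following property. For each $\eta>0$, some nonempty open subset of $Z$ consists of finite products $\prod_ig(\ell_i)$ with all $\ell_i>0$ and $\sum_i\ell_i<\eta$. Here $Z$ carries the Euclidean topology.
\end{Lem}

\begin{proof}
We use basic facts on the dimension of real algebraic sets~\cite{BCR}. Let $Z_k$ be the Zariski closure of the image of the polynomial map
\[
\Psi_k(\ell_1,\dots,\ell_k)=g(\ell_1)\cdots g(\ell_k)
\]
on $\RR^k$. The sets $Z_k$ are irreducible, and they increase with $k$ because $g(0)=1$. A strict inclusion raises the dimension, so $Z_k$ equals a fixed set $Z$ for all large $k$.

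As the Zariski closure of a monoid, $Z$ is a monoid. For $z\in Z$, left multiplication by $z$ is a linear automorphism of the algebra. So $zZ\subset Z$ is an algebraic subset of full dimension, and $zZ=Z$. Thus $Z$ is a group. By homogeneity it is a smooth manifold of dimension $\dim Z$.

Fix a large $k$. Since $\Psi_k$ has Zariski dense image in $Z$, its differential has rank $\dim Z$ outside a proper algebraic subset of $\RR^k$. In particular, $\Psi_k:\RR^k\to Z$ is a submersion at some point of $(0,\eta/k)^k$. The image of this cube contains the required open set.
\end{proof}

\subsection{Resolution and kernel distance}

\begin{Thm}\label{thm:res}
For finite barcodes in $[0,1]$, the following hold.
\begin{enumerate}
\item \textbf{(Truncated)} For every $M\ge1$,
\[
\frac1{4M}\le\rho(M)\le\frac\pi{2(M+1)}.
\]
The lower bound already holds among barcodes with pairwise disjoint bars. It also holds for the bottleneck distance.
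\item \textbf{(Kernelized)} As $\epsilon\to0$, we have $\log(1/\omega(\epsilon))=\Theta(\epsilon^{-1}\log\epsilon^{-1})$.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{The lower bound in (1).}
Take $L=2M$ and $\eta>0$. Let $U\subset Z$ be the open set of Lemma~\ref{lem:open}, and fix $z\in U$. By Lemma~\ref{lem:band}, the products
\[
P_N=\prod_{j=-N}^Ng(f(j)),\qquad P_N'=\prod_{j=-N}^{N-1}g\big(f(j+\tfrac12)\big)
\]
have the same invertible limit. Hence $z'=(P_N')^{-1}P_Nz$ lies in $U$ for large $N$, and $P_Nz=P_N'z'$.

Expand $z$ and $z'$ as in Lemma~\ref{lem:open}. On each side of the identity $P_Nz=P_N'z'$, lay the corresponding bars end to end from $0$, omitting those of length zero. We obtain two finite barcodes for which $\Sig(y)$ and $\Sig(y')$ agree up to level $2M$. The coefficient of $e_0$ shows that they have the same total length $T\le L+\eta$. By Lemma~\ref{lem:transfer}, their features agree up to level $M$.

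The first barcode has a bar of length $f(0)=1$. Since $f$ is even, the midpoint of this bar tends to $L/2$ as $N\to\infty$. In the second barcode, the common endpoint of the bars with $j=-1$ and $j=0$ also tends to $L/2$. The first landscape equals $\frac12$ at the former point, and the second vanishes at the latter. For large $N$ their distance is thus at least $\frac12-\eta$. Rescaling by $1/T$ gives
\[
\rho(M)\ge\frac{\frac12-\eta}{2M+\eta}.
\]
Now let $\eta\to0$. The bottleneck distance dominates the landscape distance, so the same lower bound holds for it.

\smallskip
\emph{The upper bound in (1).}
Fix $k$ and put $\delta=\lambda_k-\lambda_k'$. Write $0^jk$ for the word consisting of $j$ zeros followed by $k$. Then
\begin{equation}\label{eq:linear}
\int_0^1t^j\delta(t)\mrd t=j!\,\big(\Phi^1(B)-\Phi^1(B')\big)^{0^jk}.
\end{equation}
Let $F$ be the odd $2\pi$-periodic function with $F(\alpha)=\delta(\frac{1-\cos\alpha}2)$ on $[0,\pi]$. It is $1$-Lipschitz, because $\delta$ is $2$-Lipschitz and vanishes at $0$ and $1$. Its $m$-th sine coefficient is
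\begin{equation}\label{eq:sine}
\frac4\pi\int_0^1\delta(t)\,U_{m-1}(1-2t)\mrd t,
\end{equation}
where $U_{m-1}$ is the Chebyshev polynomial of the second kind. If the features agree up to level $M$, then~\eqref{eq:linear} shows that this coefficient vanishes for $m\le M$.

Bohr's inequality~\cite{Bohr} states that a Lipschitz $2\pi$-periodic function $G$ with no frequencies in $[-M,M]$ satisfies
\[
\|G\|_\infty\le\frac\pi{2(M+1)}\operatorname{Lip}(G).
\]
Taking $G=F$ proves the upper bound.

\smallskip
\emph{Proof of (2).}
Let $\epsilon$ be small, and first take $M=\lfloor1/(5\epsilon)\rfloor$. By (1), there are two barcodes with pairwise disjoint bars whose landscape distance is at least $\epsilon$ and whose features agree up to level $M$. Their paths $(x_0,x_1)$ have length at most $2$, so level $m$ of either signature has norm at most $2^m/m!$. Hence
\[
\omega(\epsilon)\le2\sum_{m>M}\frac{2^m}{m!}.
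\]

Conversely, take $M=\lceil4/\epsilon\rceil$. Suppose that $\|\delta\|_\infty\ge\epsilon$ for some $k$, and let $\Delta=\|\Phi^1(B)-\Phi^1(B')\|$. Let $F_0$ be the sum of the first $M$ terms in the sine series of $F$. The absolute values of the coefficients of $U_{m-1}(1-2t)$ sum to $U_{m-1}(3)\le6^m$. By~\eqref{eq:linear} and~\eqref{eq:sine}, both $\|F_0\|_\infty$ and $\operatorname{Lip}(F_0)$ are at most
\[
H=2M^2\,6^M\,M!\,\Delta.
\]
Bohr's inequality for $F-F_0$ gives $\epsilon\le H+\frac\epsilon2(1+H)$, so $H\ge\epsilon/3$. Therefore
\[
\omega(\epsilon)\ge\frac{\epsilon}{M^2\,6^{M+1}\,M!}.
\]
The two bounds on $\omega(\epsilon)$ and Stirling's formula give (2).
\end{proof}

\begin{Rem}
Given a pair $B,B'$ as in the proof of (1), the bottleneck distance to $B$ is a $1$-Lipschitz function on barcodes. Any function of $\Phi^1_M$, linear or not, misses its value at $B$ or at $B'$ by at least half the distance between them. This lower bound on the error can be made arbitrarily close to $1/(8M)$.
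\end{Rem}

\begin{Rem}
After an affine change of scale, all our examples are Vietoris--Rips barcodes. Move the endpoints into $(\frac12,1)$; by Chen's identity this preserves equality of features. For each bar $[b,d)$, take four points forming a cycle with sides $b$ and diagonals $d$. Set all remaining distances to $1$. The result is a finite metric space whose degree-one barcode is the given one.
\end{Rem}

\section{Conclusion}
We have measured the information that the integrated landscape features lose under truncation.

\begin{description}
\item[Level] Without time augmentation, $\Theta(r+\log n)$ levels are necessary in the worst case and always sufficient to retain everything that the full feature map sees. For overlapping bars the answer is $\Theta(\log n)$, with or without time.

\item[Accuracy] With time augmentation and no bound on the number of bars, level $M$ resolves landscapes to order $1/M$. The upper bound uses only $M$ coordinates for each layer. In the worst case, all the other coordinates together improve on that bound by at most a factor $2\pi$.

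\item[Limitations] Theorem~\ref{thm:upper} concerns exact features. It gives neither a reconstruction algorithm nor a stability estimate, and we have not optimized its constants. For $\Phi^1$, the dependence of the identification level on $r$ is only confined between $\exp(c\sqrt{\log r})$ and a constant multiple of $r$.
\end{description}

\end{document}
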